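# A short proof of the passive behavior theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The passive behavior theorem of Hughes characterizes the passive systems of the form $P(\frac{d}{dt})i=Q(\frac{d}{dt})v$, where $P$ and $Q$ are square real polynomial matrices. It also gives a positive-real lemma for state-space systems that need be neither controllable nor observable. We give a short proof of both parts. Necessity follows from an integration by parts and a residue. For sufficiency, we show that adjoining a spectral factor of $PQ^\star+QP^\star$ to $[P\ \ Q]$ removes every uncontrollable mode. The inverse of the resulting controllability Gramian then solves the equations of the positive-real lemma. Apart from textbook material, the only result we quote is Youla's polynomial spectral factorization, which the original proof also uses.

*Key words:* Passivity; Positive-real pair; Spectral factorization; Controllability Gramian.

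## 1. Introduction

The passivity of a controllable linear system can be read off its transfer function. This fails for an uncontrollable system, because modes that cancel from the transfer function can still deliver energy. Hughes (2017) found the exact condition, which is that the polynomial matrices describing the system form a *positive-real pair*. Part 1 of his *passive behavior theorem* treats high order differential equations, and Part 2 treats state-space systems.

Hughes (2018) later studied the state-space conditions by optimal control, but took their equivalence with the positive-real pair condition from the 2017 paper. The survey of Hughes and Branford (2021) also refers to that paper for the result, and we know of no other proof.

The original proof is long in both directions. For necessity, it decomposes the behavior into controllable and autonomous parts, computes with bilinear differential forms, and passes through five equivalent versions of a coupling condition. For sufficiency, it splits the system into lossless and stable parts. The first is handled by the classical lossless positive-real lemma. The second is handled by a polynomial Sylvester equation, whose solvability depends on the coupling condition.

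This paper proves the whole theorem without those steps. Two observations replace them.

1. If the coupling condition fails at $\lambda$, then dividing out the minimal polynomial of $\lambda$ produces lossless trajectories. A residue supplies a trajectory to which they are not orthogonal, and this contradicts passivity (Lemma 8).
2. For a positive-real pair, write $PQ^\star+QP^\star=KK^\star$, with $K$ of full column rank in the open left half-plane. Then $[P\ \ Q\ \ K]$ has full row rank everywhere (Lemma 9). As a result, a single Lyapunov equation gives the storage function, for lossless, dissipative and uncontrollable modes together (Lemma 10).

Section 2 discusses earlier work, and Sections 3 and 4 give the definitions and the theorem. Necessity is proved in Section 5, and the proof is completed in Section 6. Two appendices collect standard facts as numbered notes (A1, B1, and so on). They include proofs of the realization results we need, so no result proved in Hughes (2017) is assumed.

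We use the following notation. The open right and left half-planes are $\mathbb C_+$ and $\mathbb C_-$, with closures $\overline{\mathbb C}_+$ and $\overline{\mathbb C}_-$. Real polynomial and rational matrices are denoted by $\mathbb R^{m\times n}[\xi]$ and $\mathbb R^{m\times n}(\xi)$, and empty matrices are allowed. We write $H^\star(\xi)=H(-\xi)^T$ and $\partial=d/dt$. The symbol $\operatorname{col}$ denotes a block column, $|\cdot|$ the Euclidean norm, and $\|\cdot\|$ the induced norm. The inequalities $X\ge0$ and $X>0$ include the requirement that $X$ be Hermitian. Polynomial matrices $N,Q$ are *left coprime* if $[N\ \ Q](\lambda)$ has full row rank for every $\lambda\in\mathbb C$. Trajectories are real, locally integrable functions on $\mathbb R$, and differential equations hold in the sense of distributions.

We consider behaviors
$$\mathcal B=\{(i,v)\mid P(\partial)i=Q(\partial)v\},\qquad P,Q\in\mathbb R^{n\times n}[\xi],\tag{1.1}$$
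and state-space systems
$$\mathcal B_s=\{(u,y,x)\mid \partial x=Ax+Bu,\ \ y=Cx+Du\},\tag{1.2}$$
with $A\in\mathbb R^{d\times d}$, $B\in\mathbb R^{d\times n}$, $C\in\mathbb R^{n\times d}$ and $D\in\mathbb R^{n\times n}$. The *external behavior* $\mathcal B_s^{(u,y)}$ is the projection of $\mathcal B_s$ onto $(u,y)$. The transfer function is $G(\xi)=D+C(\xi I-A)^{-1}B$.

## 2. The positive-real lemma and spectral factorization

The positive-real lemma concerns the equations
$$-A^TX-XA=L^TL,\qquad C-B^TX=W^TL,\qquad D+D^T=W^TW.\tag{2.1}$$
For a controllable and observable system, they have a solution with $X>0$ exactly when $G$ is positive-real (Willems, 1972; Anderson and Vongpanitlerd, 1973). Extensions before Hughes (2017) replaced controllability by other hypotheses. See Pandolfi (2001) for stable $A$, and Ferrante (2005) and Çamlıbel, Willems and Belur (2003) for storage functions of unrestricted sign. We use none of these results.

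A *spectral factor* of $H\in\mathbb R^{n\times n}(\xi)$ is a $Z\in\mathbb R^{r\times n}(\xi)$ that satisfies $H=Z^\star Z$ and is analytic with full row rank throughout $\mathbb C_+$. We need the existence of such factors only for polynomial matrices. We state it in terms of $K=Z^\star$.

**Lemma 1** (Youla, 1961, Theorem 2, polynomial case). *Let $\Phi=\Phi^\star\in\mathbb R^{n\times n}[\xi]$ have rank $r$ over $\mathbb R(\xi)$, and suppose that $\Phi(j\omega)\ge0$ for all real $\omega$. Then $\Phi=KK^\star$ for some $K\in\mathbb R^{n\times r}[\xi]$ with $\operatorname{rank}K(\lambda)=r$ for all $\lambda\in\mathbb C_-$.*

The next example shows what the transfer function misses.

**Example 2.** Consider (1.1) with (a) $P=Q=\xi+1$, and with (b) $P=\xi+1$, $Q=\xi(\xi+1)$. The transfer functions $1$ and $1/\xi$ are both positive-real, and both systems have the same stable uncontrollable mode. Nevertheless, Theorem 5 shows that (a) is passive and (b) is not.

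## 3. Passivity

The definitions and theorems in this section and the next are those of Hughes (2017).

**Definition 3.** The behavior (1.1) is *passive* if, for each $(i,v)\in\mathcal B$ and $t_0\in\mathbb R$, there is a real constant $\kappa$ such that
$$-\int_{t_0}^{t_1}\hat i^{\,T}\hat v\,dt<\kappa$$
for all $t_1\ge t_0$ and all $(\hat i,\hat v)\in\mathcal B$ that agree with $(i,v)$ on $(-\infty,t_0)$.

A product of locally integrable functions need not be locally integrable, so we allow the integral to equal $+\infty$. This causes no difficulty. Our necessity proof uses only smooth trajectories, and our sufficiency proof bounds the integrand below by a locally integrable function.

## 4. The passive behavior theorem

**Definition 4.** Matrices $P,Q\in\mathbb R^{n\times n}[\xi]$ form a *positive-real pair* if:

- **(P1)** $P(\lambda)Q(\bar\lambda)^T+Q(\lambda)P(\bar\lambda)^T\ge0$ for all $\lambda\in\overline{\mathbb C}_+$.
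- **(P2)** $[P\ \ Q](\lambda)$ has rank $n$ for all $\lambda\in\overline{\mathbb C}_+$.
- **(P3)** Whenever $p\in\mathbb R^n[\xi]$ and $\lambda\in\mathbb C$ satisfy $p^T(PQ^\star+QP^\star)=0$ and $p(\lambda)^T[P\ \ Q](\lambda)=0$, we have $p(\lambda)=0$.

Condition (P3) is the coupling condition mentioned in the introduction.

**Theorem 5** (Passive behavior theorem, Part 1). *For $\mathcal B$ as in (1.1), the following are equivalent.*

1. *$\mathcal B$ is passive.*
2. *$(P,Q)$ is a positive-real pair.*
3. *The entries of $i$ and $v$ can be partitioned compatibly into $(i_1,i_2)$ and $(v_1,v_2)$ so that, in the variables $u=\operatorname{col}(i_1,v_2)$ and $y=\operatorname{col}(v_1,i_2)$, the behavior is passive and has the form $\tilde P(\partial)u=\tilde Q(\partial)y$. Here $\tilde P,\tilde Q\in\mathbb R^{n\times n}[\xi]$, $\tilde Q$ is nonsingular, and $\tilde Q^{-1}\tilde P$ is proper.*

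For Part 2, we associate with (1.2) any polynomial matrices $P,Q\in\mathbb R^{n\times n}[\xi]$ and $N\in\mathbb R^{n\times d}[\xi]$ such that
$$N,Q\text{ are left coprime},\qquad QC=N(\xi I-A),\qquad P=NB+QD.\tag{4.1}$$
Such matrices exist. For any choice of them, $Q$ is nonsingular, $Q^{-1}P=G$, and $\mathcal B_s^{(u,y)}$ is the set of solutions to $P(\partial)u=Q(\partial)y$ (notes B2 and B5).

**Theorem 6** (Passive behavior theorem, Part 2). *For $\mathcal B_s$ as in (1.2) and $P,Q$ as in (4.1), the following are equivalent.*

1. *$\mathcal B_s^{(u,y)}$ is passive.*
2. *$(P,Q)$ is a positive-real pair.*
3. *Equations (2.1) have a real solution $X,L,W$ with $X\ge0$.*
4. *They have such a solution for which $Z(\xi)=W+L(\xi I-A)^{-1}B$ is a spectral factor of $G+G^\star$.*

*When $D+D^T>0$, a further equivalent condition is:*

5. *Some real $X\ge0$ satisfies*
$$\Pi(X):=-A^TX-XA-(C^T-XB)(D+D^T)^{-1}(C-B^TX)=0.$$

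*Moreover, when conditions 1–4 hold:*

- *(i) If $(C,A)$ is observable, then every $X$ in condition 3 is positive definite, and $\operatorname{spec}(A)\subset\overline{\mathbb C}_-$.*
- *(ii) If $D+D^T>0$ and $X$ is as in condition 4, then $\Pi(X)=0$. Also, the spectrum of $A+B(D+D^T)^{-1}(B^TX-C)$ lies in $\overline{\mathbb C}_-$ if and only if that of $A$ does.*

## 5. From passive behaviors to positive-real pairs

From now on, let $R=P+Q$ and $S=P-Q$. We first record the usual scattering form of (P1) and (P2).

**Lemma 7.** *Conditions (P1) and (P2) both hold if and only if $R(\lambda)$ is nonsingular and $\|R(\lambda)^{-1}S(\lambda)\|\le1$ for all $\lambda\in\overline{\mathbb C}_+$.*

*Proof.* The inequality in (P1) is the same as
$$R(\lambda)R(\bar\lambda)^T\ge S(\lambda)S(\bar\lambda)^T.$$
Under this inequality, a row vector that annihilates $R(\lambda)$ also annihilates $S(\lambda)$, so it is zero if (P2) holds. When $R(\lambda)$ is nonsingular, the rank condition in (P2) is automatic, and the inequality is equivalent to $\|R(\lambda)^{-1}S(\lambda)\|\le1$. ∎

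Like Hughes (2017), we test passivity on exponentials and use the fact that a lossless trajectory must be orthogonal to the other trajectories. The division by $\mu$ and the residue below let us do this directly in terms of $P$ and $Q$.

**Lemma 8.** *If the behavior (1.1) is passive, then $(P,Q)$ is a positive-real pair.*

*Proof.* **Conditions (P1) and (P2).** Let $\lambda\in\overline{\mathbb C}_+$, and let $\alpha,\beta\in\mathbb C^n$ satisfy $R(\lambda)\beta=S(\lambda)\alpha$. The real and imaginary parts of
$$\big((\alpha-\beta)e^{\lambda t},\ (\alpha+\beta)e^{\lambda t}\big)$$
both lie in $\mathcal B$. The energies extracted along these two trajectories on $[0,t_1]$ add up to
$$(|\beta|^2-|\alpha|^2)\int_0^{t_1}e^{2t\operatorname{Re}\lambda}\,dt.$$
This is bounded above as $t_1\to\infty$, so $|\beta|\le|\alpha|$. Taking $\alpha=0$ shows that $R(\lambda)$ is nonsingular. Hence $\|R(\lambda)^{-1}S(\lambda)\|\le1$, and Lemma 7 applies.

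**Condition (P3).** Let $p$ and $\lambda$ satisfy the hypotheses of (P3), and let $\mu$ be the minimal polynomial of $\lambda$ over $\mathbb R$. Then
$$p^TP=\mu f,\qquad p^TQ=\mu g$$
for some real polynomial row vectors $f,g$. Dividing $p^T(PQ^\star+QP^\star)=0$ by $\mu$ and applying $\star$ gives the first identity below. Multiplying that identity on the left by $p^T/\mu$ gives the second:
$$Pg^\star+Qf^\star=0,\qquad fg^\star+gf^\star=0.\tag{5.1}$$

Let $\phi$ be a smooth scalar function with compact support in an interval $(t_0,t_1)$, and put
$$i_0=g^\star(\partial)\phi,\qquad v_0=-f^\star(\partial)\phi.$$
By (5.1), $(i_0,v_0)\in\mathcal B$. For any smooth $(i,v)\in\mathcal B$, integration by parts gives
$$\int_{t_0}^{t_1}(i_0^Tv+v_0^Ti)\,dt=\int_{t_0}^{t_1}\phi\,\big(g(\partial)v-f(\partial)i\big)\,dt.\tag{5.2}$$
Taking $(i,v)=(i_0,v_0)$ and using (5.1) shows that $\int_{t_0}^{t_1}i_0^Tv_0\,dt=0$.

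It follows that the energy supplied on $[t_0,t_1]$ along $(i+si_0,\,v+sv_0)$ is an affine function of $s\in\mathbb R$, with slope (5.2). These trajectories all agree before $t_0$, so passivity forces the slope to vanish. Since $\phi$ is arbitrary,
$$f(\partial)i=g(\partial)v\quad\text{for every smooth }(i,v)\in\mathcal B.\tag{5.3}$$

We have shown that $R$ is nonsingular, so we may define
$$\Theta(t)=\operatorname*{Res}_{\xi=\lambda}\,e^{\xi t}R(\xi)^{-1}.$$
Differentiation under the residue gives $R(\partial)\Theta=0$. Thus $(\theta,-\theta)\in\mathcal B$ whenever $\theta$ is the real or imaginary part of a column of $\Theta$. Now $(f+g)R^{-1}=p^T/\mu$, and $\lambda$ is a simple root of $\mu$. Therefore (5.3) gives
$$0=(f+g)(\partial)\Theta=\operatorname*{Res}_{\xi=\lambda}\frac{e^{\xi t}p(\xi)^T}{\mu(\xi)}=\frac{e^{\lambda t}p(\lambda)^T}{\mu'(\lambda)}.$$
Hence $p(\lambda)=0$. ∎

## 6. Proof of the passive behavior theorem

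The converse uses (P3) only through the following lemma.

**Lemma 9.** *Let $(P,Q)$ be a positive-real pair. Then there is a $K\in\mathbb R^{n\times r}[\xi]$ such that*

- *(a) $KK^\star=PQ^\star+QP^\star$;*
- *(b) $K(\lambda)$ has full column rank for all $\lambda\in\mathbb C_-$;*
- *(c) $[P\ \ Q\ \ K](\lambda)$ has full row rank for all $\lambda\in\mathbb C$.*

*Proof.* By (P1) on the imaginary axis, Lemma 1 provides a $K$ satisfying (a) and (b). For $\lambda\in\overline{\mathbb C}_+$, (c) follows from (P2).

Let $\lambda\in\mathbb C_-$ and $\eta^T[P\ \ Q\ \ K](\lambda)=0$. If $\lambda$ is real, it suffices to consider real $\eta$. By (b) and note A1, there is a real polynomial matrix $U_2$ such that $U_2K=0$ and $\eta^T=c^TU_2(\lambda)$ for some vector $c$, which is real if $\lambda$ is real. Choose a real polynomial vector $h$ with $h(\lambda)=c$. For nonreal $\lambda$ this is possible because $1$ and $\lambda$ span $\mathbb C$ over $\mathbb R$.

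Then $p^T=h^TU_2$ satisfies $p^TKK^\star=0$ and $p(\lambda)=\eta$. So (P3) gives $\eta=0$. ∎

Next we solve the dual of (2.1). Recall that $(C,A)$ is observable exactly when the pencil
$$\Omega(\xi)=\operatorname{col}(\xi I-A,\ -C)$$
has full column rank at every point of $\mathbb C$. By (4.1), $[N\ \ Q]\,\Omega=0$.

**Lemma 10.** *Let $(C,A)$ be observable, let $P,Q,N$ satisfy (4.1), and suppose that $(P,Q)$ is a positive-real pair. Take $K$ from Lemma 9. Then there are real matrices $E,F$ and $Y>0$ such that $K=NE+QF$ and*
$$-AY-YA^T=EE^T,\qquad B-YC^T=EF^T,\qquad D+D^T=FF^T.\tag{6.1}$$

*Proof.* **Construction of $E$ and $F$.** Since $N,Q$ are left coprime, $K=NE_1+QF_1$ with $E_1,F_1$ polynomial (note A1). Write $E_1=(\xi I-A)E_2+E$ with $E$ constant (note A2). Then $K=NE+QF$, where $F=F_1+CE_2$, and so
$$Q^{-1}K=C(\xi I-A)^{-1}E+F.$$
By Lemma 9(a), $(Q^{-1}K)(Q^{-1}K)^\star=G+G^\star$. Hence $(Q^{-1}K)(j\omega)$ is bounded as $\omega\to\infty$. The polynomial matrix $F$ is therefore constant, and in the limit $FF^T=D+D^T$.

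**Construction of $Y$.** Since $D+D^T\ge0$, the matrix $I+D$ is nonsingular. Put
$$J=B(I+D)^{-1},\qquad A_0=A-JC,\qquad E_0=E-JF,\qquad Q_0=Q+NJ.$$
The pair $(C,A_0)$ is observable, and (4.1) gives
$$Q_0=R(I+D)^{-1},\qquad Q_0C=N(\xi I-A_0).\tag{6.2}$$
If $A_0x=\lambda x$ with $\lambda\in\overline{\mathbb C}_+$, then $Q_0(\lambda)Cx=0$. Lemma 7 gives $Cx=0$, and observability gives $x=0$. Thus $\operatorname{spec}(A_0)\subset\mathbb C_-$, and there is a unique real symmetric $Y$ with
$$A_0Y+YA_0^T+2JJ^T+E_0E_0^T=0.\tag{6.3}$$

**Proof that $Y>0$.** By note B1, it suffices to show that $(A_0,[J\ \ E_0])$ is controllable. Suppose that $z^TA_0=\lambda z^T$, $z^TJ=0$ and $z^TE_0=0$. Then $z^TB=0$, $z^TE=0$ and $[z^T\ \ 0]\,\Omega(\lambda)=0$. By note B4,
$$[z^T\ \ 0]=\eta^T[N\ \ Q](\lambda)$$
for some $\eta$. Consequently,
$$\eta^T[P\ \ Q\ \ K](\lambda)=[z^TB\ \ \ 0\ \ \ z^TE]=0.$$
Lemma 9(c) gives $\eta=0$, so $z=0$.

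**Proof of (6.1).** Let
$$\Delta=-AY-YA^T-EE^T,\qquad \Gamma=B-YC^T-EF^T.$$
We must show that both vanish. Since $BJ^T+JB^T=2JJ^T+JFF^TJ^T$, equation (6.3) says precisely that
$$\Delta=J\Gamma^T+\Gamma J^T.\tag{6.4}$$
The relation $QC=N(\xi I-A)$ gives
$$N(AY+YA^T)N^\star+NYC^TQ^\star+QCYN^\star=0.$$
Substitute $P=NB+QD$ and $K=NE+QF$ into $PQ^\star+QP^\star-KK^\star=0$, and subtract the last identity. Using $FF^T=D+D^T$ and then (6.4), we obtain
$$0=N\Delta N^\star+N\Gamma Q^\star+Q\Gamma^TN^\star=N\Gamma Q_0^\star+Q_0\Gamma^TN^\star.$$
By (6.2), this says that $V=Q_0^{-1}N\Gamma=C(\xi I-A_0)^{-1}\Gamma$ satisfies $V=-V^\star$. The poles of $V$ lie in $\mathbb C_-$ and those of $V^\star$ lie in $\mathbb C_+$, so $V$ has no poles. It vanishes at infinity, so $V=0$. Observability gives $\Gamma=0$, and (6.4) gives $\Delta=0$. ∎

We now prove the two parts of the theorem, beginning with Part 2. The arguments for assertion (i), for $3\Rightarrow1$ and for condition 5 are the standard ones, as in Hughes (2017).

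**Proof of Theorem 6.**

*Assertion (i).* This uses only condition 3 and observability. If $Xz=0$, then (2.1) gives in turn $Lz=0$, $XAz=0$ and $Cz=0$. So $\ker X$ is an $A$-invariant subspace of $\ker C$, and is therefore zero. If $Az=\lambda z$ with $z\ne0$, then $-2(\operatorname{Re}\lambda)\,\bar z^TXz=|Lz|^2$, so $\operatorname{Re}\lambda\le0$.

*$1\Rightarrow2$.* Apply Lemma 8 and note B5.

*$2\Rightarrow4$.* By note B3, we may assume that $(C,A)$ is observable. With $E,F,Y$ from Lemma 10, set
$$X=Y^{-1},\qquad L=-E^TX,\qquad W=F^T.$$
Then (6.1) becomes (2.1). By assertion (i), $Z$ is analytic in $\mathbb C_+$. Put $T=(\xi I-A)^{-1}B$. Since $L^TL=(\xi I-A)^\star X+X(\xi I-A)$, we have
$$Z^\star Z=W^TW+(W^TL+B^TX)T+T^\star(L^TW+XB)=G+G^\star.$$

It remains to check the row rank. Suppose that $c^TZ(\lambda)=0$ with $\lambda\in\mathbb C_+$, and put $z=(\lambda I-A^T)^{-1}L^Tc$. Then
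$$\lambda Yz-YA^Tz+Ec=0,\qquad B^Tz+Fc=0.$$
By (6.1), $-YA^T=AY+EE^T$ and $B^T=CY+FE^T$. With $e=c+E^Tz$, the two equations therefore read
$$\Omega(-\lambda)Yz=\operatorname{col}(E,F)\,e.$$
Multiplying by $[N\ \ Q](-\lambda)$ gives $K(-\lambda)e=0$, so $e=0$ by Lemma 9(b). Observability then gives $Yz=0$. Hence $z=0$ and $c=0$.

*$4\Rightarrow3$.* Condition 4 includes condition 3.

*$3\Rightarrow1$.* Along any trajectory of $\mathcal B_s$, equations (2.1) give, almost everywhere,
$$2u^Ty=\partial(x^TXx)+|Lx+Wu|^2.\tag{6.5}$$
Let $(u,y,x),(\hat u,\hat y,\hat x)\in\mathcal B_s$ have the same input and output before $t_0$. Put $\delta(t)=e^{A(t-t_0)}(x(t_0)-\hat x(t_0))$. Then $C\delta$ vanishes for $t<t_0$, and hence everywhere by analyticity. Replacing $\hat x$ by $\hat x+\delta$, we may thus assume that $\hat x(t_0)=x(t_0)$. Now (6.5) gives
$$-\int_{t_0}^{t_1}\hat u^T\hat y\,dt\le\tfrac12x(t_0)^TXx(t_0).$$
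This bound is independent of $t_1$ and of $(\hat u,\hat y)$.

*Condition 5.* Let $D+D^T>0$. In condition 4, $W$ has at most $n$ rows because $Z$ has full row rank. As $W^TW>0$, it is square and nonsingular. Eliminating $L$ from (2.1) gives $\Pi(X)=0$. Conversely, given condition 5, the matrices $W=(D+D^T)^{1/2}$ and $L=W^{-1}(C-B^TX)$ give condition 3.

*Assertion (ii).* We have just shown that $\Pi(X)=0$ and that $W$ is nonsingular. The matrix in the assertion equals $A-BW^{-1}L$, and
$$\det(W)\,\det(\xi I-A+BW^{-1}L)=\det(\xi I-A)\,\det Z(\xi).$$
Since $\det Z$ has neither zeros nor poles in $\mathbb C_+$, the matrices $A-BW^{-1}L$ and $A$ have the same eigenvalues there. ∎

**Remark 11.** Lemma 9(c) says that the system $P(\partial)i+K(\partial)e=Q(\partial)v$, with an extra input $e$, is controllable. Adjoining a spectral factor is the idea behind Darlington synthesis (Darlington, 1939; see Baratchart et al., 2007, for a state-space treatment of the minimal case). Embeddings of uncontrollable behaviors in controllable dissipative ones were studied by Karikalan et al. (2014). The last step of Lemma 10 adapts the familiar Gramian calculation for all-pass systems (Glover, 1984). The matrix $A_0$ describes the system terminated in unit resistors, a device also used by Hughes (2018), following Willems (1972). What we add is that (P3) makes the extension controllable, so that these ideas apply to nonminimal systems.

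**Remark 12.** The location of the zeros of $K$ matters. Example 2(a) has the realization $A=-1$, $B=0$, $C=D=1$, with $N=1$. Lemma 9 gives $K=\sqrt2(\xi-1)$, so $E=-2\sqrt2$, $Y=4$ and $X=\frac14$. The factor $\sqrt2(\xi+1)$ also satisfies Lemma 9(a), but it gives $E=0$ and $Y=0$.

**Proof of Theorem 5.**

*$1\Rightarrow2$.* This is Lemma 8.

*$2\Rightarrow3$.* We use the determinant expansion of Hughes (2017), but apply it to constant matrices. By Lemma 7, $R^{-1}S$ is bounded on $\overline{\mathbb C}_+$, and so is proper. Hence
$$R^{-1}P=\tfrac12(I+R^{-1}S),\qquad R^{-1}Q=\tfrac12(I-R^{-1}S)$$
have limits $P_\infty,Q_\infty$ at infinity, and $P_\infty+Q_\infty=I$. Expand $\det(P_\infty+Q_\infty)=1$ by linearity in each column. Some term is nonzero, so some set of columns of $Q_\infty$, together with the complementary columns of $P_\infty$, forms a nonsingular matrix.

Use subscript 1 for this set of indices and subscript 2 for its complement. Partition $i$, $v$ and the columns of $P,Q$ accordingly, and put
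$$\tilde P=[P_1\ \ {-Q_2}],\qquad \tilde Q=[Q_1\ \ {-P_2}].$$
The equation in (1.1) becomes $\tilde P(\partial)u=\tilde Q(\partial)y$. Both $R^{-1}\tilde P$ and $R^{-1}\tilde Q$ are proper, and the latter is nonsingular at infinity. Thus $\tilde Q$ is nonsingular and $\tilde Q^{-1}\tilde P$ is proper.

Passing from $(P,Q)$ to $(\tilde P,\tilde Q)$ changes neither the two-variable matrix $P(\xi)Q(\zeta)^T+Q(\xi)P(\zeta)^T$ nor the left kernel of $[P\ \ Q](\lambda)$. So $(\tilde P,\tilde Q)$ is a positive-real pair. By note B6, it arises through (4.1) from a state-space system. Theorem 6 now shows that the behavior is passive.

*$3\Rightarrow1$.* The variables $(u,y)$ are a permutation of $(i,v)$, and $u^Ty=i^Tv$. ∎

## 7. Conclusions

Both parts of the passive behavior theorem follow from polynomial spectral factorization by elementary arguments. The role of the coupling condition is to ensure that a suitable spectral factor reaches every uncontrollable mode of the behavior. Given that factor and an observable realization, the storage function is found by solving one Lyapunov equation and inverting its solution. Imaginary axis poles and singularity of $D+D^T$ or $G+G^\star$ need no separate treatment.

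## Appendix A. Polynomial matrices

**A1.** Let $K\in\mathbb R^{m\times r}[\xi]$ have rank $r$ over $\mathbb R(\xi)$. Row reduction to Hermite form (Kailath, 1980, Section 6.3) gives a real polynomial matrix $U=\operatorname{col}(U_1,U_2)$ such that $U_1K$ is square and $U_2K=0$. Here $U$ is unimodular, meaning that its determinant is a nonzero constant.

Wherever $K(\lambda)$ has rank $r$, the $m-r$ independent rows of $U_2(\lambda)$ span the left kernel of $K(\lambda)$. If the rank is $r$ at every $\lambda$, then $U_1K$ is unimodular, and $(U_1K)^{-1}U_1$ is a polynomial left inverse of $K$. By transposition, $[N\ \ Q]$ has a polynomial right inverse whenever $N,Q$ are left coprime.

**A2.** Every polynomial matrix with $d$ rows can be written as $(\xi I-A)E_2+E$, with $E_2$ polynomial and $E$ constant. This holds because $\xi I-A$ divides $\xi^kI-A^k$ for every $k\ge0$.

## Appendix B. State-space systems

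**B1.** We use the following textbook facts (Kailath, 1980). The pair $(A,B)$ is controllable if and only if no left eigenvector of $A$ annihilates $B$. Dually, $(C,A)$ is observable if and only if no eigenvector of $A$ lies in $\ker C$. If $\operatorname{spec}(A)\subset\mathbb C_-$, then $AY+YA^T+BB^T=0$ has the unique solution
$$Y=\int_0^\infty e^{At}BB^Te^{A^Tt}\,dt,$$
which is positive definite when $(A,B)$ is controllable.

Also, for locally integrable $u$, every distributional solution of $\partial x=Ax+Bu$ is locally absolutely continuous, since $\partial(e^{-At}x)=e^{-At}Bu$.

**B2.** Applying note A1 to $\Omega=\operatorname{col}(\xi I-A,-C)$ gives $U_2=[N\ \ Q]$ as required in (4.1). For any solution of (4.1),
$$[N\ \ Q]=Q\,[C(\xi I-A)^{-1}\ \ I].$$
The left side has full row rank, so $Q$ is nonsingular. It follows that $Q^{-1}P=G$.

**B3.** A change of state coordinates preserves conditions 1–4 of Theorem 6 and the external behavior. In the coordinates of the Kalman observability decomposition,
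$$A=\begin{bmatrix}A_1&0\\ *&*\end{bmatrix},\qquad B=\begin{bmatrix}B_1\\ *\end{bmatrix},\qquad C=[C_1\ \ 0],$$
with $(C_1,A_1)$ observable. Then $N=QC(\xi I-A)^{-1}$ has the form $[N_1\ \ 0]$. So $(A_1,B_1,C_1,D)$ satisfies (4.1) with the same $P$ and $Q$. It also has the same transfer function and external behavior as the full system. If $X_1,L_1,W$ satisfy condition 4 of Theorem 6 for this subsystem, then $\operatorname{diag}(X_1,0)$, $[L_1\ \ 0]$, $W$ satisfy it for the full system.

**B4.** Suppose that $(C,A)$ is observable and (4.1) holds. For every $\lambda$, the matrices $[N\ \ Q](\lambda)$ and $\Omega(\lambda)$ have ranks $n$ and $d$, and their product is zero. By counting dimensions, the rows of the first span the left kernel of the second, and the columns of the second span the kernel of the first.

**B5.** *If (4.1) holds, then $\mathcal B_s^{(u,y)}=\{(u,y)\mid P(\partial)u=Q(\partial)y\}$.*

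By note B3, we may assume observability. Put $w=\operatorname{col}(Bu,\ Du-y)$. The state equations read $\Omega(\partial)x=w$, while $P(\partial)u=Q(\partial)y$ reads $[N\ \ Q](\partial)w=0$. The first implies the second.

Conversely, suppose that $[N\ \ Q](\partial)w=0$. Let $M$ be a polynomial left inverse of $\Omega$, and define the distribution $x=M(\partial)w$. By note B4, $\operatorname{col}(M,[N\ \ Q])$ is nonsingular at every $\lambda$, and so is unimodular. The corresponding differential operator annihilates $w-\Omega(\partial)x$, so $\Omega(\partial)x=w$. By note B1, $x$ is locally integrable.

**B6.** *If $P,Q\in\mathbb R^{n\times n}[\xi]$, with $Q$ nonsingular and $Q^{-1}P$ proper, then (4.1) holds for some $N,A,B,C,D$.*

We use the construction of Fuhrmann (1976). The vectors $k\in\mathbb R^n[\xi]$ for which $Q^{-1}k$ is strictly proper have degree less than that of $Q$, so they form a finite-dimensional real vector space. Let the columns of $N$ be a basis of this space.

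Any polynomial matrix $H$ with $n$ rows can then be written as $NE+QF$, where $F$ is the polynomial part of $Q^{-1}H$ and $E$ is constant. Taking $H=\xi N$ and $H=P$ gives
$$\xi N=NA+QC,\qquad P=NB+QD,$$
with $A,B,C,D$ constant. Taking $H=I$ shows that $N,Q$ are left coprime.

## References

Anderson, B. D. O. and Vongpanitlerd, S. (1973). *Network Analysis and Synthesis*. Prentice-Hall.

Baratchart, L., Enqvist, P., Gombani, A. and Olivi, M. (2007). Minimal symmetric Darlington synthesis. *Mathematics of Control, Signals, and Systems*, 19. arXiv:1105.0611.

Çamlıbel, M. K., Willems, J. C. and Belur, M. N. (2003). On the dissipativity of uncontrollable systems. *Proceedings of the 42nd IEEE Conference on Decision and Control*.

Darlington, S. (1939). Synthesis of reactance 4-poles which produce prescribed insertion loss characteristics. *Journal of Mathematics and Physics*, 18, 257–353.

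Ferrante, A. (2005). Positive real lemma: necessary and sufficient conditions for the existence of solutions under virtually no assumptions. *IEEE Transactions on Automatic Control*, 50, 720–724.

Fuhrmann, P. A. (1976). Algebraic system theory: an analyst's point of view. *Journal of the Franklin Institute*, 301, 521–540.

Glover, K. (1984). All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *International Journal of Control*, 39, 1115–1193.

Hughes, T. H. (2017). A theory of passive linear systems with no assumptions. *Automatica*, 86, 87–97. arXiv:1611.06140.

Hughes, T. H. (2018). On the optimal control of passive or non-expansive systems. *IEEE Transactions on Automatic Control*, 63. arXiv:1703.08153.

Hughes, T. H. and Branford, E. H. (2021). Dissipativity, reciprocity and passive network synthesis: from Jan Willems' seminal Dissipative Dynamical Systems papers to the present day. arXiv:2102.08855.

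Kailath, T. (1980). *Linear Systems*. Prentice-Hall.

Karikalan, S., Belur, M. N., Athalye, C. D. and Abdul Razak, R. (2014). Uncontrollable dissipative systems: observability and embeddability. *International Journal of Control*, 87.

Pandolfi, L. (2001). An observation on the positive real lemma. *Journal of Mathematical Analysis and Applications*, 255, 480–490.

Willems, J. C. (1972). Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates. *Archive for Rational Mechanics and Analysis*, 45, 352–393.

Youla, D. C. (1961). On the factorization of rational matrices. *IRE Transactions on Information Theory*, 7, 172–189.
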